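# A sharp threshold for recovering differences between layers in dynamic multiplex networks with layer–time interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for comparing the layers of a dynamic multiplex network assume that layer effects and time effects do not interact. We determine what can be learned without this assumption. Each of $K$ layers, at each of $T$ time points, departs from an arbitrary common baseline by a low-rank matrix that contains its own unknown interaction. The signal-to-noise ratio $\gamma$ of a single graph tends to zero, and $K$ and $T$ grow proportionally. We show that estimation has an all-or-nothing transition at $\gamma(\sqrt K+\sqrt T)=1$. Above this point, a polynomial-time method consistently recovers the layer differences, the latent positions and the interactions. Below it, no polynomial of degree $o(K+T)$ improves asymptotically on the zero estimator. The constant is the Ramanujan bound for the graph that joins layers to time points, and the method attains it by unfolding the data along the universal cover of that graph. We also locate the threshold for efficient testing, $\gamma^4KT(K+T)\asymp1$, and the threshold under unlimited computation, $\gamma\sqrt{KT}\asymp1$. Without interactions, the last of these is reached by a spectral embedding.

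## 1 Introduction

A dynamic multiplex network consists of one graph for each layer and time point, all on the same nodes. Baum, Sanna Passino and Gandy (2025) test whether its layers differ by arranging the adjacency matrices in a $K\times T$ grid and embedding the resulting block matrix. This pools all $KT$ graphs. It works because their model factorizes each block into a layer term and a time term.

In applications, the effect of a layer can change with time. Removing a neural connection may raise activity at one stage of an experiment and lower it at another. Baum et al. (2025) name such layer–time interactions as a limitation of their approach, and leave their identification and estimation open. This work asks how far graphs can still be pooled when arbitrary interactions are present.

Let $\gamma$ be the signal-to-noise ratio of the layer difference in one graph, scaled so that a single graph has its spectral threshold at $\gamma=1$. There are four phases.

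| Signal | Testing for a difference | Estimating the difference |
|---|---|---|
| $\gamma\ll(KT)^{-1/2}$ | impossible | impossible |
| $(KT)^{-1/2}\ll\gamma\ll\{KT(K+T)\}^{-1/4}$ | possible but hard | possible but hard |
| $\{KT(K+T)\}^{-1/4}\ll\gamma\le\frac{1-\varepsilon}{\sqrt K+\sqrt T}$ | polynomial time | possible but hard |
| $\gamma\ge\frac{1+\varepsilon}{\sqrt K+\sqrt T}$ | polynomial time | polynomial time |

Here "hard" means that every polynomial in the data of degree $o(\gamma^{-2})$ fails. These are unconditional statements about polynomials. They are standard evidence of computational hardness, but they are not lower bounds on the running time of all algorithms (see Buhai et al., 2025).

The main result is the last boundary. It is exact, it does not depend on the latent dimension, and the relative estimation error drops from one to zero across it. To our knowledge, neither this threshold nor the method attaining it has appeared before.

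Section 2 defines the model, Section 3.1 states the results and Section 3.2 constructs the estimator. All proofs are in Appendix A.

### 1.1 Background and related literature

#### 1.1.1 Testing and embedding for multiple graphs

Embedding-based two-sample tests go back to Tang et al. (2017), and Ghoshdastidar et al. (2020) study minimax rates. Jin et al. (2025) compare two networks by counting signed four-cycles. Our test adapts their statistic to a two-way layout.

The models of Arroyo et al. (2021) and Jones and Rubin-Delanchy (2020) give each graph its own score matrix, but require a subspace common to all graphs. The doubly unfolded adjacency spectral embedding (DUASE) of Baum et al. (2024) lets subspaces vary with both layer and time, but has no graph-specific term. Our model has both features.

Spectral methods with the diagonal removed (Cai et al., 2021; Lei and Lin, 2023) can be applied to one layer at a time, and their guarantees require $\gamma\sqrt T$ to exceed a power of $\log n$. The order $T^{-1/2}$ of our upper bound is therefore expected. What is new is the location and the discontinuity of the transition, together with the lower bounds.

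#### 1.1.2 Computational thresholds

The closest work is Lei, Zhang and Zhu (2024). They consider a one-way collection of block models with common communities and unknown signs, and find a computational gap up to logarithmic factors. In their model, testing and estimation have the same threshold. In the related problem of tensor PCA, running time trades off smoothly against signal strength (Wein et al., 2019).

Sharp thresholds for a fixed number of layers or views are given by Gong et al. (2026) and Yang et al. (2026), and Li (2026) studies gaps between detection and recovery in block models. Low-degree bounds for estimation were introduced by Schramm and Wein (2022) and made sharp for several models by Sohn and Wein (2025).

We use self-avoiding walks (Massoulié, 2014; Hopkins and Steurer, 2017) and color coding (Alon et al., 1995). Our lower bound combines information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020) with a comparison of channels through their variances, in the spirit of Kunisky (2021).

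## 2 Problem setting

We consider directed graphs on $[n]=\{1,\dots,n\}$, and allow self-loops to simplify notation. The spectral norm, Frobenius norm and largest Euclidean row norm are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to\infty}$. The $d$-th singular value is $\sigma_d$.

**Definition 2.1 (Dynamic multiplex graph with interactions).** Let $0<\rho\le1/2$, $v=\rho(1-\rho)$ and $\gamma>0$. For $k\in[K]$ and $t\in[T]$, take baselines $Q^t\in[0,\rho]^{n\times n}$, latent positions $X^k,Y^t\in\mathbb R^{n\times d}$ and interactions $R^{k,t}\in\mathbb R^{d\times d}$. The entries of the adjacency matrices $A^{k,t}$ are independent Bernoulli variables with
$$
\mathbb E A^{k,t}=Q^t+\sqrt{nv}\,M^{k,t},\qquad M^{k,t}=\frac{\sqrt\gamma}{n}\,X^kR^{k,t}Y^{t\top}.
$$

The hypothesis of equal layers is $H_0$: $M^{k,t}=0$ for all $k,t$. The baselines are unknown and may have any rank. The model of Baum et al. (2025) is obtained by taking $Q^t$ to be the average over layers and $R^{k,t}=I$. If layers change the probabilities by about $\lambda\rho$, then $\gamma\asymp n\rho\lambda^2$.

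Write $M_{k\cdot}=[M^{k,1}\mid\dots\mid M^{k,T}]$ for a block row and $M_{\cdot t}$ for a block column. When these have rank $d$, let $U^k$ and $V^t$ be orthonormal bases of the column spaces of $X^k$ and $Y^t$. The normalized interactions
$$
R_\circ^{k,t}=\gamma^{-1/2}\,U^{k\top}M^{k,t}V^t
$$
are determined by $M$ up to one orthogonal matrix per layer and one per time point. Traces around four-cycles of the grid are invariant under this ambiguity.

The upper bounds below hold for fixed parameters. The lower bounds use the following prior.

**Definition 2.2 (Random sign model).** All entries of $Q^t$ equal $\rho$, and each $R^{k,t}$ is diagonal. The entries of $X^k$ and $Y^t$ and the diagonal entries of $R^{k,t}$ are independent uniform signs.

**Definition 2.3 (Degree-$D$ correlation; Schramm and Wein, 2022).** For a function $\xi$ of the parameters of the random sign model, let
$$
\operatorname{Corr}_D^2(\xi)=\sup_f\frac{\{\mathbb E f(A)\xi\}^2}{\mathbb Ef(A)^2\;\mathbb E\xi^2},
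$$
where $f$ ranges over polynomials of degree at most $D$ in all the adjacency entries.

The smallest mean squared error of such a polynomial is $\{1-\operatorname{Corr}^2_D(\xi)\}\mathbb E\xi^2$.

Increasing the dimension of DUASE does not remove the difficulty posed by this model. For $d=1$, the singular values of the doubly unfolded signal are $\sqrt\gamma$ times those of a $K\times T$ sign matrix. They are all $O_{\mathbb P}(\sqrt{\gamma K})$, while the noise on the same scale has norm of order $\sqrt K$.

## 3 Methods and results

All our procedures use the centered blocks
$$
B^{k,t}=(nv)^{-1/2}\Big(A^{k,t}-\frac1K\sum_{l=1}^K A^{l,t}\Big).
$$
Let $\mathcal K$ be the complete bipartite graph joining layers to time points. Attach $B^{k\to t}=B^{k,t}$ to a step from $k$ to $t$, and $B^{t\to k}=B^{k,t\top}$ to the reverse step.

Powers of the doubly unfolded matrix sum products of blocks along all walks in $\mathcal K$. Interactions give these products unknown signs or rotations, so their means can cancel. We keep only closed walks that retrace every step, that is, walks which remain closed when lifted to the universal cover of $\mathcal K$. On these walks each interaction is paired with its own transpose.

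Walks of length four give a test. Let $\mathcal C$ be the set of $(k,k',t,t')$ with $k=k'$ or $t=t'$, so that $|\mathcal C|=KT(K+T-1)$. Define
$$
\Psi=\sum_{(k,k',t,t')\in\mathcal C}\ \sum_{i,i',j,j'\text{ distinct}}B^{k,t}_{ij}B^{k',t}_{i'j}B^{k',t'}_{i'j'}B^{k,t'}_{ij'}.
$$
Longer walks give the estimator in Algorithm 1 of Section 3.2.

### 3.1 Key results

We let $n\to\infty$ with $d$ fixed. Below, $c>0$ and $C_0\ge1$ are constants.

**Assumption 1 (Asymptotic regime).** We have $n^c\le K,T\le n$, $\;C_0^{-1}\le K/T\le C_0$, $\;\gamma\sqrt T\le C_0$ and $n\rho\sqrt T\ge n^c$.

**Assumption 2 (Layer differences).** Uniformly in $k$ and $t$:

1. the entries of $X^k$, $Y^t$ and $R^{k,t}$ are bounded by $C_0$ in absolute value;
2. $\sigma_d^2(M_{k\cdot})\ge\{1-o(1)\}\gamma T$ and $\sigma_d^2(M_{\cdot t})\ge\{1-o(1)\}\gamma K$;
3. the entries of $\bar M^t=K^{-1}\sum_kM^{k,t}$ are bounded by $C_0n^{-c}\sqrt\gamma/n$ in absolute value.

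Assumption 1 covers dense graphs, graphs of bounded degree and some graphs of vanishing average degree. Its bound on $\gamma$ excludes only signals of larger order than all the thresholds.

In Assumption 2, the second condition makes $\gamma$ a lower bound on the average signal per graph. Individual interactions may be singular or zero. The third condition separates the differences from the baseline, and it is automatic when $Q^t$ is the layer average. By Hoeffding's inequality, the random sign model satisfies Assumption 2 with probability $1-O(n^{-1})$, with $c/3$ in place of $c$.

**Theorem 3.1 (Recovery above the threshold).** *Suppose that Assumptions 1 and 2 hold and that $\gamma(\sqrt K+\sqrt T)\ge1+\varepsilon$ for a fixed $\varepsilon>0$. Algorithm 1, with a depth $H$ depending only on $\varepsilon$ and $C_0$, uses $(KT)^2n^{3+o(1)}$ arithmetic operations. Uniformly in $k$, its output satisfies*
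$$
\frac{\mathbb E\|\hat M_{k\cdot}-M_{k\cdot}\|_F^2}{\|M_{k\cdot}\|_F^2}=O\Big(\frac1{\log n}\Big).
$$
*Moreover, there are random orthogonal matrices $O_k$ and $O'_t$ such that each of*
$$
\|\hat U^k-U^kO_k\|_F^2,\qquad\|\hat V^t-V^tO'_t\|_F^2,\qquad\frac1T\sum_{t=1}^T\|\hat R^{k,t}-O_k^\top R_\circ^{k,t}O'_t\|_F^2
$$
*has expectation $O(1/\log n)$.*

**Theorem 3.2 (Failure of polynomials below the threshold).** *Consider the random sign model under Assumption 1. Suppose that $\gamma(\sqrt K+\sqrt T+\sqrt D)\le1-\varepsilon$ for a fixed $\varepsilon>0$. Then, for $i\ne i'$, $k\ne k'$ and $t\ne t'$,*
$$
\operatorname{Corr}_D^2(M^{k,t}_{ij})=O(\gamma/n),\qquad\operatorname{Corr}_D^2\{(X^kX^{k\top})_{ii'}\}=O(1/n),
$$
$$
\operatorname{Corr}_D^2\{\operatorname{tr}(R^{k,t}R^{k',t\top}R^{k',t'}R^{k,t'\top})\}=O(1/K).
$$

If $\gamma(\sqrt K+\sqrt T)\le1-2\varepsilon$, this covers every degree up to $\varepsilon^2\gamma^{-2}$, which is at least $\varepsilon^2(K+T)$. The order $\gamma/n$ is what the single entry $A^{k,t}_{ij}$ already achieves. Below the threshold, therefore, all the remaining data gain a low-degree method at most a constant factor.

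Testing becomes tractable at a much weaker signal.

**Theorem 3.3 (Testing under arbitrary interactions).** *Fix $\alpha\in(0,1)$ and reject $H_0$ when $\Psi>2\sqrt{|\mathcal C|/\alpha}$.*

1. *The test has level at most $\alpha$ for all $n,K,T$ and all baselines.*
2. *Under Assumptions 1 and 2, its power tends to one if $\gamma^4KT(K+T)\to\infty$.*
3. *Suppose that Assumption 1 holds, $\gamma^4KT(K+T)\to0$ and $D=o(\gamma^{-2})$. Let $\mathbb P_1$ be the random sign model, and let $\mathbb P_0$ have all edge probabilities equal to $\rho$. Then $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$, uniformly over polynomials $f$ of degree at most $D$.*

The last result shows that both barriers are computational, and that interactions cause them.

**Theorem 3.4 (Unlimited computation).** *Suppose that Assumption 1 holds.*

1. *Let $\gamma\sqrt{KT}\to\infty$. A least squares estimator has $\sum_{k,t}\|\hat M^{k,t}-M^{k,t}\|_F^2=o_{\mathbb P}(\gamma KT)$, both under $H_0$ and under Assumption 2, and it yields a test whose two error probabilities vanish. If all $R^{k,t}=I$, the same holds for the rank-$d$ approximation of the doubly unfolded matrix of the $B^{k,t}$.*
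2. *If $\gamma\sqrt{KT}\le1-\varepsilon$, then $\operatorname{Corr}^2_D(M^{k,t}_{ij})=O(\gamma/n)$ uniformly in $D$, so the bound applies to all estimators. If $\gamma\sqrt{KT}\to0$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

### 3.2 Estimating the layer differences by unfolding along a tree

Fix an integer $H$. We define *excursions* in $\mathcal K$ recursively. There are none of order zero. An excursion of order $h+1$ along an oriented edge $(u,u')$ consists of:

- the step $u\to u'$;
- between $0$ and $H$ excursions of order $h$, along edges $(u',u'')$ with $u''\ne u$;
- the step $u'\to u$.

Put $m=\lceil2\log\log n\rceil$. Let $\mathcal W_k$ be the set of concatenations of $m$ excursions of order $H$ from layer $k$. These walks have length $|w|\le L$, where $L=O(\log\log n)$. In the universal cover, opening steps move away from the root and closing steps move toward it. Hence each walk has only one decomposition into excursions.

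Set $\Gamma=\sum_{w\in\mathcal W_k}\gamma^{|w|}$. Split the nodes into $q=\lceil e^{\sqrt{\log n}}\rceil$ color classes whose sizes differ by at most one. Define
$$
(N_k)_{ii'}=\Gamma^{-1/2}\sum_{w\in\mathcal W_k}\gamma^{|w|/2}\sum_{\substack{i_0=i,\;i_1,\dots,\;i_{|w|}=i'\\ \text{of distinct colors}}}\ \prod_{r=1}^{|w|}B^{w_{r-1}\to w_r}_{i_{r-1}i_r}.\tag{1}
$$
The matrix $N_k$ is symmetric, because $\mathcal W_k$ is closed under reversal. Let $N_k^\circ$ be $N_k$ with all eigenvalues outside $[-q,q]$ replaced by zero. Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero.

> **Algorithm 1: Tree unfolded embedding.**
>
> **Input:** the adjacency matrices, and $d,\rho,\gamma,H$.
>
> 1. For each pair $(l,t)$, discard layer $l$ and center over the remaining layers. For each $k\ne l$, compute $N_k^\circ$ using only the time points other than $t$. Let $\hat V^t_l$ contain eigenvectors for the $d$ largest eigenvalues of $\operatorname{off}\big(\sum_{k\ne l}B^{k,t\top}N_k^\circ B^{k,t}\big)$.
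> 2. Center over all layers. For each $k$, let $\hat M_{k\cdot}$ be a best rank-$d$ approximation of the block row with blocks $B^{k,t}\hat V^t_k\hat V^{t\top}_k$. Let $\hat U^k$ contain its $d$ leading left singular vectors.
> 3. Set $\hat V^t=\hat V_1^t$ and $\hat R^{k,t}=\gamma^{-1/2}\hat U^{k\top}\hat M^{k,t}\hat V^t$.
>
> **Output:** $\hat M^{k,t}$, $\hat U^k$, $\hat V^t$ and $\hat R^{k,t}$.

The threshold arises as follows. Each walk contributes $\gamma^{|w|}$ to both the signal and the variance of the unnormalized sum in (1), so the signal-to-noise ratio is $\sqrt\Gamma$. Let $s$ and $s'$ be the total weights of unrestricted excursions from a layer and from a time point. To leading order,
$$
s=\frac{\gamma^2T}{1-s'},\qquad s'=\frac{\gamma^2K}{1-s}.
$$
These equations have a solution in $[0,1)^2$ exactly when $\gamma(\sqrt K+\sqrt T)\le1$. Beyond that point the weights diverge.

Equivalently, the critical value of $1/\gamma$ is asymptotically $\sqrt{K-1}+\sqrt{T-1}$. This is the spectral radius of the universal cover of $\mathcal K$, known as the Ramanujan bound (see Marcus et al., 2015).

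## 4 Conclusion

Layer–time interactions leave the order of the statistical threshold unchanged, but they change what efficient methods can extract. For $K=T$, they move the required signal from order $K^{-1}$ to order $K^{-3/4}$ for testing, and to exactly $1/(2\sqrt K)$ for estimation. Between the last two values, one can efficiently establish that layers differ, while no low-degree method can say how.

The estimator was designed to reach the threshold, and we make no claim about its performance at moderate sample sizes. It takes $d$, $\rho$ and the signal bound $\gamma$ as inputs. Undirected graphs, dependent edges and very unequal $K$ and $T$ are not covered. When some graphs are unobserved, $\mathcal K$ becomes a general bipartite graph, and it is natural to ask whether its universal cover still determines the threshold.

## Appendix A. Proofs

Constants $C$ may depend on $d,c,C_0,\varepsilon$, and $n$ is large. Put $Z^{k,t}=(nv)^{-1/2}(A^{k,t}-\mathbb EA^{k,t})$. A tilde denotes centering over layers, so $B=\tilde M+\tilde Z$. We use three consequences of the assumptions.

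- **(F1)** The entries of $M^{k,t}$ and $\tilde M^{k,t}$ are $O(\sqrt\gamma/n)$, so their Frobenius norms are $O(\sqrt\gamma)$.
- **(F2)** The entries of $Z$ are independent and bounded by $\zeta=(nv)^{-1/2}$, where $\zeta^2\le2\sqrt T\,n^{-c}$. Their variances are at most $\varsigma/n$, where $\varsigma=1+C\sqrt{\gamma/(nv)}=1+O(n^{-c/2})$. Under $H_0$ we may take $\varsigma=1$.
- **(F3)** The arrays $(\tilde Z^{k,t}_{ij})_{k,t}$ are centered and independent over ordered pairs $(i,j)$. Each has covariance at most $(\varsigma/n)I$, since centering is an orthogonal projection. Taking tensor products, a multilinear form in $p$ distinct arrays has second moment at most $(\varsigma/n)^p$ times the sum of its squared coefficients.

We also use two standard perturbation bounds, in which the minima are over orthogonal matrices.

- **(P1)** Let $F_0\succeq0$ have rank $d$ and eigenvectors $V$. Let $\hat V$ contain the top $d$ eigenvectors of a symmetric matrix $F$. Then $\min_O\|\hat V-VO\|_F\le C\|F-F_0\|/\sigma_d(F_0)$ (Yu et al., 2015).
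- **(P2)** Let $F_0$ have rank at most $d$, and let $\hat F$ be a best rank-$d$ approximation of $F$. Then $\|\hat F-F_0\|\le2\|F-F_0\|$, so $\|\hat F-F_0\|_F\le\sqrt{8d}\,\|F-F_0\|$. If $F_0$ has rank $d$, the left singular vectors consequently satisfy $\min_O\|\hat U-UO\|_F\le C\|F-F_0\|/\sigma_d(F_0)$.

### A.1 Intermediate results

Lemmas A.1–A.3 assume the hypotheses of Theorem 3.1. Let $a=\gamma^2T$ and $b=\gamma^2K$. Define $s_0=s_0'=0$ and
$$
s_{h+1}=a\sum_{p=0}^H(s'_h)^p,\qquad s'_{h+1}=b\sum_{p=0}^Hs_h^p.
$$

**Lemma A.1.** *There is $H=H(\varepsilon,C_0)$ for which $s_H>9$.*

*Proof.* Fix $(a,b)$. Both sequences are nondecreasing in $h$ and in $H$. By monotone convergence, their suprema satisfy $s=a\sum_{p\ge0}(s')^p$ and $s'=b\sum_{p\ge0}s^p$. If $s<\infty$, then $s'<1$, and hence $s<1$. The Cauchy–Schwarz inequality would give
$$
\sqrt a+\sqrt b=\sqrt{s(1-s')}+\sqrt{(1-s)s'}\le1,
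$$
which is a contradiction. Thus $s_H\to\infty$ as $H\to\infty$.

The admissible pairs $(a,b)$ form a compact subset of $(0,\infty)^2$. It is covered by the increasing open sets $\{s_H>9\}$, so one $H$ serves for all pairs. ∎

Fix this $H$. For a walk $w$, let $M_w=\prod_rM^{w_{r-1}\to w_r}$. Put $G_k=\Gamma^{-1/2}\sum_{w\in\mathcal W_k}\gamma^{|w|/2}M_w$.

**Lemma A.2.** *We have $G_k\succeq(\log n)^2\,U^kU^{k\top}$ and $\Gamma\le C^L$.*

*Proof.* Let $S_h^{u\setminus u_0}$ be the sum of $\gamma^{|w|/2}M_w$ over excursions of order $h$ from $u$ whose first step does not go to $u_0$. Then $S_0=0$ and
$$
S_{h+1}^{k\setminus t_0}=\gamma\sum_{t\ne t_0}M^{k,t}\Big\{\sum_{p=0}^H\big(S_h^{t\setminus k}\big)^p\Big\}M^{k,t\top}.
$$
The analogous formula holds at time points. By induction, these matrices are positive semidefinite, with ranges inside those of $U^k$ and $V^t$ respectively.

Suppose that $S_h^{t\setminus k}\succeq\{s'_h-o(1)\}V^tV^{t\top}$ for all $k,t$. On the range of $V^t$, all eigenvalues of the matrix in braces are then at least $\sum_p(s_h')^p-o(1)$. By Assumption 2 and (F1),
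$$
\sum_{t\ne t_0}M^{k,t}M^{k,t\top}\succeq\{1-o(1)\}\gamma T\,U^kU^{k\top}.
$$
Therefore $S_{h+1}^{k\setminus t_0}\succeq\{s_{h+1}-o(1)\}U^kU^{k\top}$. The same argument applies at time points, which completes the induction.

Let $S_k$ be the sum of order $H$ with no excluded neighbor, so $S_k\succeq\{s_H-o(1)\}U^kU^{k\top}$. The scalar version of the recursion gives $\Gamma=\{s_H+o(1)\}^m\le C^L$. Hence
$$
G_k=\Gamma^{-1/2}S_k^m\succeq\{\sqrt{s_H}-o(1)\}^m\,U^kU^{k\top}\succeq e^m\,U^kU^{k\top}.\qquad∎
$$

**Lemma A.3.** *Uniformly in $k$, we have $\mathbb E\|N_k^\circ\|_F^2\le3n$ and $\mathbb E\|U^{k\top}(N_k^\circ-G_k)U^k\|=o(1)$.*

*Proof.* Let $\Lambda$ denote any quantity of the form $(CL)^{CL}$. Then $\Lambda=o(q)$.

*Step 1: a moment bound.* Fix unit vectors $x,x'\in\mathbb R^n$, and expand every factor of $x^\top N_kx'$ as $\tilde M+\tilde Z$. For $I\subseteq[\ell]$, let $\Phi_{\ell,I}$ collect the terms from walks of length $\ell$ in which exactly the steps in $I$ take $\tilde Z$.

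Let $\nu$ be the number of maximal runs of consecutive integers in $I$. Put $\tau=1$ if $1\in I$, and $\tau=\|x\|_1^2/n\le1$ otherwise. Define $\tau'$ in the same way from step $\ell$ and $x'$. We claim that
$$
\mathbb E\Phi_{\ell,I}^2\le\Lambda\,n^{-\nu}\tau\tau'.\tag{2}
$$

Let $J\subseteq\{0,\dots,\ell\}$ be the set of endpoints of steps in $I$, so $|J|=|I|+\nu$. Write
$$
\Phi_{\ell,I}=\Gamma^{-1/2}\gamma^{\ell/2}\sum_{i_J}\sum_z\phi(i_J,z)\prod_{r\in I}\tilde Z^{z_r}_{i_{r-1}i_r}.
$$
Here $i_J$ is a tuple of distinct nodes, and $z$ specifies the steps of the walk at the positions in $I$. Terms belonging to two tuples are uncorrelated unless the tuples contain the same nodes. So (F3) gives
$$
\mathbb E\Phi_{\ell,I}^2\le(\ell+1)!\;\Gamma^{-1}\gamma^\ell(\varsigma/n)^{|I|}\sum_{i_J,z}\phi(i_J,z)^2.
$$

Let $\pi(z)$ count the walks of length $\ell$ in $\mathcal W_k$ that agree with $z$. By (F1),
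$$
|\phi(i_J,z)|\le\pi(z)\,(C\sqrt\gamma/n)^{\ell-|I|}\sum_{i_{J^c}}|x_{i_0}x'_{i_\ell}|.
$$
Dropping the restrictions on the nodes, the node sums factorize:
$$
\sum_{i_J}\Big(\sum_{i_{J^c}}|x_{i_0}x'_{i_\ell}|\Big)^2\le n^{|J|+2|J^c|-2}\tau\tau'=n^{2\ell-|I|-\nu}\tau\tau'.
$$

A walk is determined by its pattern of opening and closing steps, together with the destinations of its opening steps. There are at most $2^\ell$ patterns. A destination is fixed by $z$ whenever the opening step or its matching closing step lies in $I$. At most $(\ell-|I|)/2$ matched pairs avoid $I$, so
$$
\pi(z)\le2^\ell\max(K,T)^{(\ell-|I|)/2}.
$$
Also $\gamma^\ell\sum_z\pi(z)\le\Gamma$. Multiply these bounds. The powers of $n$ combine to $n^{-\nu}$, and $\gamma\sqrt{\max(K,T)}\le C$. This proves (2).

*Step 2: second moments.* Take $x$ and $x'$ to be coordinate vectors. If $I\ne[\ell]$, then $n^{-\nu}\tau\tau'\le n^{-2}$. Indeed, either $I$ is empty, or it is nonempty and omits an end step, or it has at least two runs.

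Now consider the terms with $I=[\ell]$. A self-avoiding path with given endpoints is determined by its edges, so different node sequences give uncorrelated terms. By (F3),
$$
\mathbb E\Big(\sum_\ell\Phi_{\ell,[\ell]}\Big)^2\le\Gamma^{-1}\sum_{w\in\mathcal W_k}\gamma^{|w|}n^{|w|-1}(\varsigma/n)^{|w|}\le\varsigma^L/n.
$$
Minkowski's inequality gives $\mathbb E(N_k)_{ii'}^2\le3/n$. Since $\|N_k^\circ\|_F\le\|N_k\|_F$, the first claim follows.

For general unit vectors, (2) gives $\operatorname{Var}(x^\top N_kx')\le\Lambda/n$ and $\|\mathbb EN_k\|^2\le\Lambda$. In particular, $\mathbb E\|N_kU^k\|_F^2\le\Lambda$.

*Step 3: the mean.* The matrix $\mathbb EN_k$ is (1) with $\tilde M$ in place of $B$. The entries of $\tilde M-M$ are $O(n^{-c}\sqrt\gamma/n)$. For fixed $i_0$, a fraction $O(L^2/q)$ of all node sequences repeat a color. Hence each row of the symmetric matrix $\mathbb EN_k-G_k$ has absolute sum at most
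$$
\Gamma^{1/2}C^L(q^{-1}+n^{-c})=o(1).
$$
With Step 2, this gives $\mathbb E\|U^{k\top}(N_k-G_k)U^k\|=o(1)$.

*Step 4: truncation.* We have $-N_k^2/q\preceq N_k-N_k^\circ\preceq N_k^2/q$. Therefore
$$
\mathbb E\|U^{k\top}(N_k-N_k^\circ)U^k\|\le\mathbb E\|N_kU^k\|_F^2/q\le\Lambda/q=o(1).\qquad∎
$$

**Lemma A.4.** *Let $W$ have $n$ columns and independent centered entries, bounded by $\zeta$ and with variances at most $2/n$. Let $F$ and $N=N^\top$ be deterministic, with all dimensions at most $n^3$. Then*
$$
(\mathbb E\|W^\top F\|^2)^{1/2}\le C\sqrt{\log n}\,\big(n^{-1/2}\|F\|_F+\|F\|\big)+C\zeta\|F\|_{2\to\infty}\log n,\tag{3}
$$
$$
\mathbb E\|\operatorname{off}(W^\top NW)\|\le Cn^{-1/2}\|N\|_F\log n+C(1+\zeta)^2\|N\|\log^2n.\tag{4}
$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $E_r$ be independent centered $p_1\times p_2$ matrices with $\|E_r\|\le\beta$. Suppose that $\sum\mathbb EE_rE_r^\top$ and $\sum\mathbb EE_r^\top E_r$ have norm at most $\sigma^2$. Then
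$$
\mathbb P\Big(\Big\|\sum_r E_r\Big\|\ge y\Big)\le(p_1+p_2)\exp\Big(-\frac{y^2/2}{\sigma^2+\beta y/3}\Big).
$$
Apply this to $W^\top F=\sum_{r,j}W_{rj}e_jF_{r\cdot}$, with $\sigma^2=2\max(\|F\|_F^2/n,\|F\|^2)$ and $\beta=\zeta\|F\|_{2\to\infty}$. Integrating the tail gives (3). By a union bound, (3) also holds with a maximum over at most $n^3$ matrices $F$ inside the expectation and on the right.

For (4), let $\Delta$ be diagonal with independent Bernoulli$(1/2)$ entries. Then
$$
\operatorname{off}(W^\top NW)=4\,\mathbb E_\Delta\{\Delta W^\top NW(I-\Delta)\}.
$$
The matrices $W\Delta$ and $W(I-\Delta)$ are independent given $\Delta$. So the left side of (4) is at most $4\,\mathbb E\|W^\top F\|$, where $F=NW'$ and $W'$ is an independent copy of $W$.

Directly, $\mathbb E\|F\|_F\le\sqrt2\|N\|_F$. Applying (3) to $N$, and then to all columns of $N$ at once, gives
$$
\mathbb E\|F\|\le C\sqrt{\tfrac{\log n}{n}}\,\|N\|_F+C(1+\zeta)\|N\|\log n,\qquad\mathbb E\|F\|_{2\to\infty}\le C(1+\zeta)\|N\|\log n.
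$$
Now apply (3) conditionally on $F$. ∎

The last two lemmas serve the lower bounds. A *character* of a vector of signs is a product of some of its coordinates. Given characters $\chi_e$, write $\chi_S=\prod_{e\in S}\chi_e$.

**Lemma A.5.** *Let $\theta$ be a vector of independent uniform signs, with characters $\chi_e$ and $\chi_*$. Given $\theta$, let the $A_e$ be independent Bernoulli variables with means $p_e+\beta\chi_e$, for constants $p_e$ and $\beta>0$, and with variances at least $v_0>0$. Put $\eta=\beta^2/(\beta^2+v_0)$. Then every polynomial $f$ of degree at most $D$ satisfies*
$$
\{\mathbb Ef(A)\chi_*\}^2\le\mathbb Ef(A)^2\sum_S\eta^{|S|},
$$
*where the sum is over the inclusion-minimal sets $S$ with $\chi_S=\chi_*$ and $|S|\le D$.*

*Proof.* We may take $f$ to be multilinear. Let the $\omega_e$ be independent Bernoulli$(\eta)$ variables, independent of $\theta$. Set $A'_e=p_e+\beta\chi_e\omega_e/\eta$. Given $\theta$, the vectors $A$ and $A'$ have the same mean $\mu$, and each $A'_e$ has variance $v_0$.

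By multilinearity, $\mathbb Ef(A)\chi_*=\mathbb Ef(A')\chi_*$. Also
$$
\mathbb E\{f(A)^2\mid\theta\}=\sum_S\{\partial_Sf(\mu)\}^2\prod_{e\in S}\operatorname{Var}(A_e\mid\theta),
$$
and the same identity holds for $A'$. Hence $\mathbb Ef(A')^2\le\mathbb Ef(A)^2$.

The function $f(A')$ is a linear combination of the terms $\chi_S\prod_{e\in S}\omega_e$ with $|S|\le D$. Let $\mathcal E$ be the event that $\{e:\omega_e=1\}$ contains a set $S$ with $|S|\le D$ and $\chi_S=\chi_*$. Outside $\mathcal E$, orthogonality of characters gives $\mathbb E\{f(A')\chi_*\mid\omega\}=0$. By Cauchy–Schwarz,
$$
\{\mathbb Ef(A')\chi_*\}^2\le\mathbb Ef(A')^2\,\mathbb P(\mathcal E).
$$
A union bound over minimal sets finishes the proof. ∎

Call a family of closed walks in $\mathcal K$ *even* if it traverses each edge an even number of times in total. A *system* at layer $k$ consists of a closed walk $w_0$ from $k$, called the root, and a multiset of further closed walks. The further walks have length at least four and are taken up to rotation and reversal. We require that the whole family is even, and that no proper subfamily containing the root is even.

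Let $\Sigma_g(\ell_0,D)$ be the sum of $g^{\text{total length}}$ over systems at $k$ with $|w_0|\ge\ell_0$ and total length at most $D$. Write $\kappa=\sqrt K+\sqrt T$.

**Lemma A.6.** *Let $0<g\le1/2$, $g_*=g(1+g)/(1-g)$, $\delta>0$ and $\ell_0\in\{2,4\}$.*

1. *If $g_*(\kappa+\sqrt D)\le1-\delta$, then $\Sigma_g(\ell_0,D)\le C_\delta(g\kappa)^{\ell_0}$.*
2. *If $g_*\sqrt{KT}\le1-\delta$, then $\Sigma_g(\ell_0,D)\le C_\delta K^{-1}(g\sqrt{KT})^{\ell_0}$ for all $D$.*

*Proof.* We splice each system into a single even walk. First pair up all its steps so that paired steps use the same edge. Start with the root as the current walk, and repeat the following operation.

Find the first step $u\to u'$ of the current walk whose partner lies in a walk not yet absorbed. Replace this step by the rest of that walk, traversed from $u$ to $u'$. This deletes one pair of steps, and every remaining step keeps its partner.

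When no such step exists, the absorbed walks together with the root form an even family. By the definition of a system, all walks have then been absorbed. If there were $p$ further walks and the final walk has length $\ell$, the system has total length $\ell+2p$. The final walk is even, and $\ell\ge\ell_0$.

The positions $r_1,\dots,r_p\in[\ell]$ of the replacements are nondecreasing. This is because steps before a replacement keep their partners inside the current walk. The increases in length are positive integers with sum at most $\ell$. The final walk, the positions and the increases together determine the system: undo the replacements in reverse order, closing each removed segment with the edge that joins its ends.

For a given final walk, the weight of all corresponding systems is therefore at most
$$
\sum_{p\ge0}\binom{\ell+p-1}{p}\binom\ell p\,g^{\ell+2p}\le g^\ell(1-g)^{-\ell}(1+g)^\ell=g_*^\ell.
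$$
Let $E_\ell$ be the number of even closed walks of length $\ell$ from $k$, where $\ell$ is necessarily even. We have shown that
$$
\Sigma_g(\ell_0,D)\le\sum_{\ell_0\le\ell\le D}E_\ell\,g_*^\ell.
$$
The second claim follows from $E_\ell\le(KT)^{\ell/2}/K$.

For the first claim, let $\Xi$ be a $K\times T$ standard Gaussian matrix. Even Gaussian moments are at least one and odd moments vanish. Hence
$$
E_\ell\le\mathbb E\{(\Xi\Xi^\top)^{\ell/2}\}_{kk}\le\mathbb E\|\Xi\|^\ell.
$$
We have $\mathbb P(\|\Xi\|>\kappa+y)\le e^{-y^2/2}$ for $y\ge0$ (Davidson and Szarek, 2001, Theorem II.13). Thus $\mathbb E(\|\Xi\|-\kappa)_+^\ell\le2^{\ell/2}(\ell/2)!\le\ell^{\ell/2}$, and so $E_\ell\le(\kappa+\sqrt\ell)^\ell$. For $\ell_0\le\ell\le D$, this gives
$$
E_\ell\,g_*^\ell\le(g_*\kappa)^{\ell_0}(1+\sqrt\ell)^{\ell_0}(1-\delta)^{\ell-\ell_0}.
$$
Sum over $\ell$ and use $g_*\le3g$. ∎

### A.2 Proof of Theorem 3.1

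Deleting one layer and one time point preserves the assumptions up to constants, and changes $a$ and $b$ by $o(1)$. Lemmas A.2 and A.3 therefore apply in Step 1 of the algorithm.

*The time subspaces.* Fix $(l,t)$ and stack the remaining layers at time $t$. This gives a block column $\mathbf B=\tilde{\mathbf M}+\Pi\mathbf Z$, where $\Pi$ is the centering projection.

Let $\mathbf N$ be block diagonal with blocks $N_k^\circ$. It is independent of $\mathbf Z$, and it satisfies $\|\mathbf N\|\le q$ and $\mathbb E\|\mathbf N\|_F^2\le3nK$. Put
$$
F_0=\sum_{k\ne l}M^{k,t\top}G_kM^{k,t}.
$$
By Lemma A.2 and Assumption 2, $F_0$ is positive semidefinite, its range is that of $V^t$, and
$$
\sigma_d(F_0)\ge\{1-o(1)\}\gamma K\log^2n\ge C^{-1}\sqrt K\log^2n.
$$

The difference $\operatorname{off}(\mathbf B^\top\mathbf N\mathbf B)-F_0$ is the sum of the following five terms.

| Term | Bound on expected norm | Reason |
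|---|---|---|
| $\mathbf M^\top\mathbf N\mathbf M-F_0$ | $o(\gamma K)$ | Lemma A.3 and (F1) |
| $\tilde{\mathbf M}^\top\mathbf N\tilde{\mathbf M}-\mathbf M^\top\mathbf N\mathbf M$ | $C\gamma Kq\,n^{-c}$ | Assumption 2(3) |
| $-\operatorname{diag}(\tilde{\mathbf M}^\top\mathbf N\tilde{\mathbf M})$ | $C\gamma Kq/n$ | (F1) |
| $\operatorname{off}(\mathbf Z^\top\Pi\mathbf N\tilde{\mathbf M})$ plus its transpose | $Cq\sqrt{\gamma K}$ | Frobenius norm and (F2) |
| $\operatorname{off}(\mathbf Z^\top\Pi\mathbf N\Pi\mathbf Z)$ | $C\sqrt K\log n+C(1+\zeta)^2q\log^2n$ | (4), given $\mathbf N$ |

Since $\gamma K\asymp\sqrt K\ge n^{c/2}$, $q=n^{o(1)}$ and $\zeta^2\le2\sqrt Tn^{-c}$, every bound is $O(\sqrt K\log n)$. By (P1), $\min_O\|\hat V_l^t-V^tO\|_F$ has expectation $O(1/\log n)$. This quantity is bounded, so
$$
\mathbb E\min_O\|\hat V_l^t-V^tO\|_F^2=O(1/\log n).\tag{5}
$$

*The block rows.* Fix $k$, and let $\Omega$ be block diagonal with blocks $\hat V_k^t\hat V_k^{t\top}$. It is independent of layer $k$. Let $\bar M$ and $\bar Z$ be the block rows of layer averages. Then
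$$
B_{k\cdot}\Omega-M_{k\cdot}=-M_{k\cdot}(I-\Omega)-\bar M\Omega+Z_{k\cdot}\Omega-\bar Z\Omega.
$$
We bound the expected squared norm of each term.

- The first is $O(\gamma T/\log n)$, by (5) and (F1).
- The second is $O(\gamma Tn^{-2c})$, by Assumption 2(3).
- The third is $O\{(1+\zeta^2)\log^2n\}$. This is (3) given $\Omega$, with $\|\Omega\|_F^2=dT\le dn$.
- The fourth is at most $\mathbb E\|\bar Z\|^2=O\{(1+\zeta^2)\log^2n\}$. This is (3) with $F=K^{-1}\mathbf 1_K\otimes I_{nT}$, for which $\|F\|_F^2=nT/K$ and $\|F\|\le1$.

Since $\gamma T\asymp\sqrt T$, the total is $O(\gamma T/\log n)$. The bounds for $\hat M_{k\cdot}$ and $\hat U^k$ now follow from (P2) and Assumption 2(2).

For the interactions, the triangle inequality and (F1) give
$$
\|\hat R^{k,t}-O_k^\top R_\circ^{k,t}O_t'\|_F\le\gamma^{-1/2}\|\hat M^{k,t}-M^{k,t}\|_F+C\|\hat U^k-U^kO_k\|_F+C\|\hat V^t-V^tO'_t\|_F.
$$
Square this and average over $t$.

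*Running time.* Fix the sequence of colors visited in (1). The node sum is then a product of submatrices. The sum over excursions obeys the recursion in the proof of Lemma A.2, with one matrix for each oriented edge, order and color sequence.

There are $n^{o(1)}$ color sequences, because $q^{L+1}=n^{o(1)}$. Each can be cut into consecutive pieces in at most $2^L$ ways. Sums that omit one neighbor are obtained by subtraction from the full sum. Thus all the $N_k$ cost $KTn^{3+o(1)}$ operations for each of the $KT$ pairs $(l,t)$. The remaining steps cost no more. ∎

### A.3 Proof of Theorem 3.2

Up to scaling, each target is a sum of $d$ distinct characters, one for each latent coordinate. It is enough to treat one coordinate conditionally on the others, and then apply the Cauchy–Schwarz and triangle inequalities.

Write the signs of that coordinate as $x_i^k$, $y_j^t$ and $r_{kt}$. The entry $e=(i,j,k,t)$ has character $\chi_e=x_i^kr_{kt}y_j^t$. Lemma A.5 applies with $\beta=\sqrt{\gamma v/n}$ and $v_0=v(1-Cn^{-c/2})$. Hence $g=n\eta$ satisfies $g=\{1+o(1)\}\gamma$. Since $\gamma\to0$, Lemma A.6(1) applies with $D+4$ in place of $D$ and $\delta=\varepsilon/2$.

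View $e$ as an edge between the vertices $(i,k)$ and $(j,t)$ of a simple bipartite graph. Walks in this graph project to walks in $\mathcal K$. The character $\chi_S$ records which vertices have odd degree in $S$, and which edges of $\mathcal K$ are used an odd number of times.

*The target $x_i^kx_{i'}^k$.* A minimal set $S$ has exactly two vertices of odd degree. It therefore splits into a path between them and edge-disjoint cycles. Take the projection of the path as the root.

The projections form an even family. They form a system, because an even proper subfamily containing the root would give a smaller set with the same character. Each system arises from at most $n^{|S|-1}$ sets $S$. Therefore
$$
\sum_S\eta^{|S|}\le n^{-1}\Sigma_g(2,D)\le C/n.
$$

*The target $x_i^kr_{kt}y_j^t$.* The path now runs from $(i,k)$ to $(j,t)$. Append the step $t\to k$ to its projection to form the root. This gives a system of total length $|S|+1$, which again arises from at most $n^{|S|-1}$ sets. By symmetry, systems whose root ends with this step carry a fraction $1/T$ of the total weight. Therefore
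$$
\sum_S\eta^{|S|}\le\frac{\Sigma_g(2,D+1)}{ngT},\tag{6}
$$
which is at most $Cg\kappa^2/(nT)\le C\gamma/n$.

*The target $r_{kt}r_{k't}r_{k't'}r_{kt'}$.* Now $S$ is a union of edge-disjoint cycles. Add the root $k\to t\to k'\to t'\to k$. This gives a system of total length $|S|+4$, which arises from at most $n^{|S|}$ sets. By symmetry over the choices of $(k',t,t')$,
$$
\sum_S\eta^{|S|}\le\frac{\Sigma_g(4,D+4)}{g^4(K-1)T(T-1)}\le\frac{C\kappa^4}{KT^2}\le\frac CK.\qquad∎
$$

### A.4 Proof of Theorem 3.3

*Part 1.* Under $H_0$ we have $B=\tilde Z$, so $\mathbb E\Psi=0$. By (F3), the term of $\Psi$ belonging to one node tuple has second moment at most $|\mathcal C|/n^4$. It is uncorrelated with all terms except those of the four tuples that use the same ordered pairs. Thus $\operatorname{Var}\Psi\le4|\mathcal C|$, and Chebyshev's inequality gives the level.

*Part 2.* Replacing $\tilde M$ by $M$ and allowing repeated nodes changes $\mathbb E\Psi$ by $o(\gamma^2|\mathcal C|)$. The resulting sum is
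$$
\sum_k\|M_{k\cdot}M_{k\cdot}^\top\|_F^2+\sum_t\|M_{\cdot t}^\top M_{\cdot t}\|_F^2-\sum_{k,t}\|M^{k,t}M^{k,t\top}\|_F^2.
$$
By Assumption 2 and (F1), this is at least $\{1-o(1)\}d\gamma^2|\mathcal C|$.

For the variance, expand according to the set $I$ of factors that take $\tilde Z$. The term with $|I|=4$ has second moment at most $4\varsigma^4|\mathcal C|$, as in Part 1.

Suppose that $1\le|I|\le3$. The noise factors then involve $p\ge|I|+1$ of the four nodes. Once one factor's pair $(k,t)$ is fixed, at most $K+T$ elements of $\mathcal C$ remain. As in the proof of (2), the second moment is at most
$$
Cn^{-|I|}\cdot n^{p+2(4-p)}\cdot(\gamma/n^2)^{4-|I|}\cdot|\mathcal C|(K+T)\le\frac{C|\mathcal C|(K+T)}{n}\le C|\mathcal C|.
$$
Hence $\operatorname{Var}\Psi=O(|\mathcal C|)$. The power tends to one when $\gamma^4|\mathcal C|\to\infty$.

*Part 3.* The functions $f_S=\prod_{e\in S}(A_e-\rho)/\sqrt v$ are orthonormal under $\mathbb P_0$. It suffices to show that $\sum_{1\le|S|\le D}(\mathbb E_1f_S)^2\to0$.

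Expand $\mathbb E_1f_S$ over the $d$ latent coordinates. A term is nonzero only if it partitions $S$ into sets with trivial character, and this forces $\chi_S\equiv1$. In that case $(\mathbb E_1f_S)^2\le(g/n)^{|S|}$, where now $g=d^2\gamma$.

Every set with trivial character is a disjoint union of minimal nonempty sets with trivial character. Such a minimal set splits into cycles. Rooting one cycle at a layer gives a system with $|w_0|\ge4$, and each system arises from at most $n^{|S|}$ sets. Consequently,
$$
\sum_{1\le|S|\le D}(\mathbb E_1f_S)^2\le\exp\{K\Sigma_g(4,D)\}-1.\tag{7}
$$
Here $g(\kappa+\sqrt D)\to0$. By Lemma A.6(1), the exponent is $O(K\gamma^4\kappa^4)=O\{\gamma^4KT(K+T)\}$, which tends to zero. ∎

### A.5 Proof of Theorem 3.4

*Part 1.* In this part, $B$, $M$ and $Z$ denote doubly unfolded matrices. Let $\mathcal M$ be the set of signals satisfying Assumption 2(1). It contains zero. Let $\hat M$ minimize $\|B-M'\|_F$ over $M'\in\mathcal M$. Comparing $\hat M$ with $M$ gives
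$$
\|\hat M-M\|_F^2\le4\sup_{M'\in\mathcal M}|\langle B-M,M'\rangle|\le4\sup_{M'\in\mathcal M}|\langle Z,\tilde M'\rangle|+Cn^{-c}\gamma KT.
$$

The inner product $\langle Z,\tilde M'\rangle$ is affine in each of the at most $CnT$ parameters. The supremum is therefore attained at one of at most $2^{CnT}$ vertices of the parameter box.

At each vertex, the inner product is a sum of independent centered terms. These terms are bounded by $C\zeta\sqrt\gamma/n$, and their total variance is at most $C\gamma KT/n$. Bernstein's inequality and a union bound show that the expected supremum is at most
$$
C\big(T\sqrt{\gamma K}+\zeta T\sqrt\gamma\big)\le CT\sqrt{\gamma K}.
$$
This is $o(\gamma KT)$ when $\gamma K\to\infty$.

Under Assumption 2, $\|M\|_F^2\ge\{1-o(1)\}\gamma KT$. So the test that rejects when $\|\hat M\|_F^2>\gamma KT/4$ has vanishing error probabilities.

If all $R^{k,t}=I$, then $M$ has rank at most $d$. We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). A matrix with dimensions at most $p$, independent centered entries bounded by $\zeta$, and row and column sums of variances at most $\sigma^2$ has expected norm at most $C(\sigma+\zeta\sqrt{\log p})$. Hence
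$$
\mathbb E\|B-M\|\le C\sqrt K+Cn^{-c}\sqrt{\gamma KT}=o(\sqrt{\gamma KT}),
$$
and (P2) gives the claim.

*Part 2.* Use Lemma A.6(2) in (6) and (7). For every $D$, the right side of (6) is $O(\gamma/n)$ when $\gamma\sqrt{KT}\le1-\varepsilon$. For every $D$, the exponent in (7) is $O(\gamma^4K^2T^2)$ when $\gamma\sqrt{KT}\to0$.

With $D=n^2KT$, every function of the data is a polynomial of degree at most $D$. The left side of (7) is then the $\chi^2$ divergence of $\mathbb P_1$ from $\mathbb P_0$, which controls the total variation distance. ∎
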